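\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=166mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\mathrm d}
\newcommand{\BL}{d_{\mathrm{BL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Integer Learning Coefficients:\\ Local-Mass Rigidity and a Converse to Bernstein--von Mises}
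\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
In a regular parametric model with a smooth prior, the Bayes generalisation error is asymptotic to $d/(2n)$ and the posterior is asymptotically Gaussian. We determine what survives for an arbitrary compactly supported prior, with no density assumed. At prior-almost every parameter value, three properties are equivalent: $n$ times the generalisation error converges; the rescaled posterior is asymptotically Gaussian, possibly degenerate; and the small-ball mass of the prior is regularly varying. The limit is then $k/2$ for an \emph{integer} $k$, and the Power Mass Index is $d/k$. We deduce that the Clarke--Barron expansion holds almost everywhere exactly for rectifiable priors, and that on a set of non-integer dimension $s$ the normalised asymptotic risk of every estimator somewhere exceeds $s$ by a fixed margin. The proofs establish analogues of the density theorems of Marstrand and Preiss for Bayes risk, which is nonlinear in the prior.

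\section{Introduction}

Shrinkage, sparsity and low-rank constraints produce priors that have no continuous positive density. Xu, He and Moka \cite{xhm} propose to describe such a prior $\mu$ by the decay of its small-ball mass $\mu(B_r(\theta))$. Their Mass Indices record the power and logarithmic orders of this decay, and they give conditions under which updating and approximation preserve them. Their analysis keeps the data fixed. It leaves open what local mass implies for inference as the sample size $n$ grows and the likelihood resolves the radius $n^{-1/2}$. We ask two questions. Does the local mass exponent give the learning curve? For which priors can a Gaussian approximation of the posterior be asymptotically correct?

There is a natural guess for the first answer. If $\mu(B_r(\theta))\asymp r^a$, then the Bayes generalisation errors $G_n(\theta)$ have partial sums $\frac a2\log n+O(1)$. This suggests $G_n(\theta)\sim a/(2n)$, with $a$ acting as a possibly fractional number of parameters. At an isolated power singularity of the prior, the guess is correct for every $a>0$ (Example~\ref{ex:cusp}).

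We show that at parameter values drawn from the prior the situation is rigid (Theorem~\ref{thm:main}). If $nG_n(\theta)$ converges at all, its limit is half an integer. Moreover, convergence of this one sequence of numbers forces the whole posterior to obey a Bernstein--von Mises theorem, possibly along subspaces. Conversely, if any Gaussian approximation is asymptotically correct at scale $n^{-1/2}$, then $nG_n(\theta)$ converges. Both properties are equivalent to regular variation of the small-ball mass, which answers the second question. The exceptional null set depends on the prior and not on the model.

Two consequences follow. The Clarke--Barron expansion of the expected log evidence holds almost everywhere if and only if the prior is rectifiable (Corollary~\ref{cor:cb}). The obstruction at fractional dimensions also extends to all estimators. On an integer-dimensional subspace, an estimator can have normalised risk equal to the dimension. At each non-integer dimension there is a gap, uniform over estimators and regular models (Theorem~\ref{thm:gap}).

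The proof magnifies the prior around $\theta$. The limits are improper priors in a Gaussian experiment whose Bayes rules have constant risk on their support at every noise level. We call them \emph{equalisers}, and must show that those which arise are Lebesgue measures on subspaces. Preiss \cite{preiss} solved the corresponding problem for measures with constant ball masses, using moment identities that are linear in the measure. Bayes risk provides no such identities. We use instead the equality case of the Cram\'er--Rao inequality and a Liouville theorem for a quadratic equation in the heat semigroup.

\section{Related work}

\paragraph{Local mass and shrinkage.}
The Mass Indices are those of \cite{xhm}. Carvalho et al.\ \cite{cps} show that the logarithmic pole of the horseshoe prior improves cumulative predictive risk at the origin. Haussler and Opper \cite{ho} bound cumulative risk for general priors by Laplace transforms of prior mass, and our calibration result, Proposition~\ref{prop:cal}, is of that type. Such bounds control averages over sample sizes and do not decide whether $nG_n(\theta)$ converges.

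\paragraph{Posterior normality and evidence expansions.}
The Bernstein--von Mises theorem \cite[Chapter~10]{vdv} and the expansion of Clarke and Barron \cite{cb} assume a continuous positive prior density. Watanabe \cite{watanabe} obtains rational learning coefficients at analytic singularities. These results derive the asymptotics from a given local structure. We derive the local structure from the asymptotics, and know of no earlier converse for arbitrary priors.

\paragraph{Dimension and Gaussian denoising.}
The closest statistical work is that of Wu and Verd\'u \cite{wv}. They show that the lower and upper small-noise limits of the normalised, prior-averaged squared error enclose the information dimension. They compute the limit for discrete--continuous mixtures and exhibit oscillation for the Cantor distribution. Denoising loss has since been used to estimate the local dimension of manifolds \cite{yeats}. For pointwise risk, we show that oscillation needs no self-similarity, and we characterise when it is absent.

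\paragraph{Superefficiency.}
Sets of superefficiency are Lebesgue null, both for estimation \cite{lecam} and for cumulative logarithmic loss \cite{bh}. Vovk \cite{vovk} proves countability when efficiency is measured by tail probabilities. Theorem~\ref{thm:gap} relates the dimension of such a set to the level of quadratic risk attained on it.

\paragraph{Density theorems.}
Marstrand \cite{marstrand} proved that positive finite $s$-densities can exist on a set of positive measure only for integer $s$. Preiss \cite{preiss} proved rectifiability in that case; see also \cite{mattila,delellis,tt}. We borrow the touching-ball argument from the proof of Marstrand's theorem. From Preiss we borrow the connectedness argument, the use of blow-downs and an eigenvalue estimate, in the form presented in \cite{delellis}. Their theorems do not apply to equalisers, whose ball masses are initially known only up to constant factors.

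\section{Preliminaries}

\paragraph{Measure-theoretic notation.}
We write $B_r(x)$ for open balls and $B_r=B_r(0)$. For a Radon measure $\nu$ on $\R^d$, let $\nu_{x,r}(A)=\nu(x+rA)$. Radon measures converge in the vague topology, and $\BL$ is the bounded-Lipschitz metric on probability measures. Lebesgue measure on a linear subspace $V$ is $\lambda_V$, with $\lambda_{\{0\}}=\delta_0$. A positive multiple of $\lambda_V$ is \emph{flat}, or \emph{$k$-flat} if $\dim V=k$. Throughout, $Z$ is a standard Gaussian vector, $\phi_t$ is the $N(0,tI)$ density, and $H_tf=\phi_t*f$.

The prior $\mu$ is a Borel probability measure with compact support $K$. For $\theta\in K$, put $m(r)=\mu(B_r(\theta))$. Let $\underline a$ and $\overline a$ be the lower and upper limits of $\log m(r)/\log r$ as $r\downarrow0$. The indices of \cite{xhm} are $\overline\MI_{\rm pow}=d/\underline a$ and $\underline\MI_{\rm pow}=d/\overline a$, written $\MI_{\rm pow}(\mu,\theta)$ when they agree. For $a\in(0,\infty)$ and $b\in\R$, one has $(\MI_{\rm pow},\MI_{\log})=(d/a,b)$ exactly when $m(r)=r^a(\log(1/r))^{b+o(1)}$.

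\paragraph{Tangent measures.}
The set $\Tan(\mu,\theta)$ consists of the nonzero limits of $c_j\mu_{\theta,r_j}$ with $c_j>0$ and $r_j\downarrow0$. It is closed under positive multiples, dilations and nonzero limits. An \emph{iterated tangent} of $\nu$ is obtained by passing finitely many times to a tangent measure at a point of the support.

\begin{lemma}[Preiss; Theorems 2.12 and 4.11 of \cite{preiss}]\label{lem:preiss}
For $\mu$-almost every $\theta\in K$:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item if $\nu\in\Tan(\mu,\theta)$ and $x\in\supp\nu$, then $\nu_{x,1}\in\Tan(\mu,\theta)$;
\item if $m(cr)/m(r)$ has a finite limit as $r\downarrow0$ for every $c>0$, then every measure in $\Tan(\mu,\theta)$ is flat.
\end{enumerate}
\end{lemma}

We call $\theta\in K$ \emph{typical} if (a) and (b) hold. Part (a) is also \cite[Theorem~14.16]{mattila}. Part (b) is used only to pass from condition (v) of Theorem~\ref{thm:main} to the other conditions.

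The prior is \emph{doubling at $\theta$} if $\limsup_{r\downarrow0}m(2r)/m(r)<\infty$. A nonzero $\nu$ is \emph{$C$-doubling} if $\nu(B_{2r}(x))\le C\nu(B_r(x))$ for all $x\in\supp\nu$ and $r>0$. We use the following elementary facts freely. A sequence of $C$-doubling measures with $0\in\supp\nu_j$ and $\nu_j(B_1)\asymp1$ has uniformly polynomial growth and a convergent subsequence. The limit is $C$-doubling and has $0$ in its support, and each of its support points is a limit of support points. If $\mu$ is doubling at $\theta$, the measures $\mu_{\theta,r}/m(r)$ have uniformly polynomial growth, and their limit points as $r\downarrow0$ are the tangent measures, up to multiples. These contain $0$ in their support and satisfy the doubling inequality at $x=0$ with a common constant $C$. At a typical point they are therefore $C$-doubling.

\paragraph{Problem formulation.}
Let $\{P_\vartheta:\vartheta\in\Theta\}$ have jointly measurable densities $p_\vartheta$, where $\Theta\subseteq\R^d$ is open and contains $K$. The data $X_1,X_2,\dots$ are independent with law $P_\theta$. Let $\widehat P_n=\int P_\vartheta\,\mu(\dd\vartheta\mid X_1,\dots,X_n)$ be the posterior predictive law. The \emph{generalisation error} and the \emph{redundancy} are
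\[
G_n(\theta)=\E_\theta\KL(P_\theta\|\widehat P_n),\qquad
D_n(\theta)=\KL\Big(P_\theta^n\,\Big\|\int P_\vartheta^n\,\mu(\dd\vartheta)\Big)=\sum_{j<n}G_j(\theta).
\]
Let $\dot\ell_\theta$ be the score, $I_\theta$ the Fisher information, and $|h|_\theta^2=h^\top I_\theta h$. We write $\Pi_n$ for the posterior law of $\sqrt n\,I_\theta^{1/2}(\vartheta-\theta)$, and $\Delta_n=(nI_\theta)^{-1/2}\sum_{i\le n}\dot\ell_\theta(X_i)$.

\section{The local Gaussian framework}

\subsection{Equalisers: Priors with constant risk}

Let $\nu\ne0$ have polynomial growth, and use it as a prior for the mean of $N(x,tI)$. The posterior given the observation $w$ is $\nu^{t,w}(\dd\xi)\propto e^{-|w-\xi|^2/2t}\nu(\dd\xi)$, with mean $\hat\xi_t(w)$. Define the redundancy and the quadratic risk by
\[
\D_t^\nu(x)=-\E\log\int\exp\Big(\frac{\ip Z{\xi-x}}{\sqrt t}-\frac{|\xi-x|^2}{2t}\Big)\nu(\dd\xi),
\qquad
R_t^\nu(x)=\E|\hat\xi_t(x+\sqrt tZ)-x|^2.
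\]
If $\nu$ is supported in a subspace containing $x$, both can be computed inside that subspace. Direct calculation gives
\begin{equation}\label{eq:scale}
\D_t^{c\nu_{x,r}}(z)=\D_{r^2t}^\nu(x+rz)-\log c,
\qquad
\D_t^{\lambda_V}=-\tfrac12\dim V\,\log(2\pi et)\ \text{ on }V.
\end{equation}

\begin{definition}[Equaliser]
An \emph{equaliser} is a $C$-doubling measure $\nu$, for some $C$, such that $\D_t^\nu$ is constant on $\supp\nu$ for every $t>0$. It is a \emph{$k$-equaliser} if this constant has the form $c-\frac k2\log t$.
\end{definition}

A $k$-equaliser has $R_t^\nu=kt$ on its support (Lemma~\ref{lem:gauss}). Every $k$-flat measure is one.

\subsection{Rigidity of equalisers}

\begin{theorem}[Flat blow-ups]\label{thm:blowup}
\textup{(i)} Every equaliser has a flat iterated tangent.

\textup{(ii)} A $k$-equaliser supported in a $k$-dimensional subspace is flat.
\end{theorem}

Fix $1\le k\le d$. Call a measure \emph{nearly $k$-flat} if there is a $k$-dimensional subspace each of whose unit vectors lies at distance less than $1/(2\sqrt k)$ from the support of the measure.

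\begin{theorem}[Isolation of flat measures]\label{thm:isolation}
Let $\nu$ be a $k$-equaliser with $0\in\supp\nu$, and let $\nu_\infty=\lim_jr_j^{-k}\nu_{0,r_j}$ for some $r_j\to\infty$. If some tangent measure of $\nu_\infty$ at $0$ is nearly $k$-flat, then $\nu$ is $k$-flat.
\end{theorem}

\paragraph{Interpretation.}
The first theorem produces the integer, by finding flatness along some sequence of scales. The second says that an equaliser which is roughly flat at large scales is exactly flat. This prevents a prior from leaving the flat regime as the radius decreases, and so gives conclusions along all sample sizes.

\section{Local mass in large samples}

All proofs are in Appendix~\ref{app:proofs}. We impose two conditions on the model. They hold, for example, in every minimal exponential family on an open set of natural parameters.

\begin{assumption}[Regular model]\label{as:reg}
The map $\vartheta\mapsto\sqrt{p_\vartheta}\in L^2$ is injective and continuously Fr\'echet differentiable, and every $I_\vartheta$ is nonsingular.
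\end{assumption}

\begin{assumption}[Quadratic divergence]\label{as:kl}
For each $\theta$, the function $\vartheta\mapsto\KL(P_\theta\|P_\vartheta)$ is locally bounded and equals $\frac12|\vartheta-\theta|_\theta^2+o(|\vartheta-\theta|^2)$ as $\vartheta\to\theta$.
\end{assumption}

\subsection{Mass Indices and averaged learning curves}

\begin{proposition}[Calibration]\label{prop:cal}
Under Assumptions~\ref{as:reg} and~\ref{as:kl}, for every $\theta\in K$ the lower and upper limits of $2D_n(\theta)/\log n$ are $d/\overline\MI_{\rm pow}$ and $d/\underline\MI_{\rm pow}$. If $(\MI_{\rm pow},\MI_{\log})=(d/a,b)$ with $a\in(0,\infty)$ and $b\in\R$, then
\[
D_n(\theta)=\tfrac a2\log n-(b+o(1))\log\log n.
\]
\end{proposition}

Thus the Power Mass Index gives the logarithmic average of $nG_n(\theta)$. The main theorem decides when this average is a limit.

\subsection{A converse to the Bernstein--von Mises theorem}

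\begin{theorem}[Local-mass rigidity]\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:kl} hold, and let $\mu$ be any prior with compact support in $\Theta$. At every typical $\theta$, and hence for $\mu$-almost every $\theta$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $nG_n(\theta)$ has a finite limit.
\item $D_{2n}(\theta)-D_n(\theta)$ has a finite limit.
\item There are data-dependent vectors $a_n$ and positive semidefinite matrices $S_n$, bounded in probability, such that $\BL(\Pi_n,N(a_n,S_n))\to0$ in $P_\theta$-probability.
\item There are an integer $k\in\{0,\dots,d\}$ and deterministic orthogonal projections $J_n$ of rank $k$ such that $\BL(\Pi_n,N(J_n\Delta_n,J_n))\to0$ in $P_\theta$-probability.
\item $\mu(B_{cr}(\theta))/\mu(B_r(\theta))$ has a finite limit as $r\downarrow0$, for every $c>0$.
\end{enumerate}
In that case the limits in \textup{(i)}, \textup{(ii)} and \textup{(v)} are $k/2$, $(k/2)\log2$ and $c^k$, and $\MI_{\rm pow}(\mu,\theta)=d/k$.
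\end{theorem}

\paragraph{Interpretation.}
Condition (iii) covers Laplace approximations and mean-field, full-rank or low-rank Gaussian variational families, however they are fitted. None of them can be asymptotically exact at a typical point unless the small-ball mass varies regularly. When it does, the explicit Gaussian in (iv) is exact. The two Mass Indices alone do not decide the matter (Example~\ref{ex:four}). The null set cannot be removed (Example~\ref{ex:cusp}), and $\BL$ cannot be replaced by total variation in (iv) (Example~\ref{ex:sing}).

Recall that $\mu$ is \emph{$k$-rectifiable} if it is absolutely continuous with respect to $k$-dimensional Hausdorff measure and is carried by countably many Lipschitz images of $\R^k$.

\begin{corollary}[Converse to the Clarke--Barron expansion]\label{cor:cb}
Under Assumptions~\ref{as:reg} and~\ref{as:kl}, fix $s\ge0$. Then $D_n(\theta)-\frac s2\log n$ has a finite limit for $\mu$-almost every $\theta$ if and only if $s$ is an integer and $\mu$ is $s$-rectifiable.
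\end{corollary}

\subsection{Fractional dimension and arbitrary estimators}

In the model $N(\theta,I)$, projecting the sample mean onto a $k$-dimensional subspace gives risk $k/n$ on that subspace. The next theorem shows that this has no fractional analogue.

\begin{theorem}[Risk gap at non-integer dimensions]\label{thm:gap}
For every $d$ and every non-integer $s\in(0,d)$ there is $\delta=\delta(d,s)>0$ with the following property. In every model satisfying Assumption~\ref{as:reg}, and for every sequence of estimators $\hat\theta_n$, the set
\[
\Big\{\theta\in\Theta:\ \limsup_{n\to\infty}n\,\E_\theta|\hat\theta_n-\theta|_\theta^2\le s+\delta\Big\}
\]
has packing dimension at most $s-\delta$. In particular, for any prior $\mu$, this upper limit exceeds $s+\delta$ at $\mu$-almost every $\theta$ with $\MI_{\rm pow}(\mu,\theta)=d/s$.
\end{theorem}

\section{Conclusion}

The Mass Indices determine the cumulative cost of Bayesian learning at every point of the support. At typical points, an exact $1/n$ learning curve and a Gaussian posterior are the same property. Both hold precisely when local mass varies regularly, and the effective number of parameters is then an integer. Our results assume a regular, correctly specified model and a compactly supported prior. The margin in Theorem~\ref{thm:gap} comes from compactness and is not explicit. We do not know whether every $k$-equaliser is a translate of a flat measure.

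\appendix

\section{Examples and Counterexamples}

\begin{example}[An exceptional point]\label{ex:cusp}
Let $\mu$ have density proportional to $|\vartheta|^{a-1}$ on $[-1,1]$, with $a>0$. Its tangent measures at $0$ are the multiples of $\nu=|h|^{a-1}\dd h$. By \eqref{eq:scale}, $\D_t^\nu(0)=c-\frac a2\log t$. Lemmas~\ref{lem:gauss} and~\ref{lem:limit} give $nG_n(0)\to a/2$, and the limiting posterior is not Gaussian unless $a=1$.
\end{example}

\begin{example}[Equal Mass Indices, different learning curves]\label{ex:four}
In the plane, compare length on a unit segment with the natural measure on the four-corner Cantor set of ratio $1/4$. Both have $m(r)\asymp r$ on their supports. Hence both have Mass Indices $(2,0)$, and $D_n=\frac12\log n+O(1)$ by \eqref{eq:sandwich}. For the segment, $nG_n\to1/2$ almost everywhere. The Cantor set is purely unrectifiable, so its measure has a non-flat tangent almost everywhere \cite[Chapter~16]{mattila}. By the proof of Theorem~\ref{thm:main}, all five conditions fail at almost every point.
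\end{example}

\begin{example}[A singular prior with Gaussian posteriors]\label{ex:sing}
Preiss \cite[Example~5.9]{preiss} constructs a singular measure on $\R$ which, at almost every point, is doubling and has only $1$-flat tangents. Restrict it to a compact interval and normalise. The proof of Theorem~\ref{thm:main} gives (iv) with $k=1$ almost everywhere. Yet $\Pi_n$ and $N(\Delta_n,1)$ are mutually singular for every $n$.
\end{example}

\section{Proofs}\label{app:proofs}

\subsection{Additional lemmas}

Constants $c,C>0$ may change from line to line. In the Gaussian experiment with prior $\nu$, put
\[
b_t(x)=\E\,\hat\xi_t(x+\sqrt tZ)-x,\qquad M_t(x)=\E\,\nabla\hat\xi_t(x+\sqrt tZ).
\]
Since $t\nabla\hat\xi_t$ is the posterior covariance, $M_t(x)$ is symmetric and positive semidefinite. The last identity in \eqref{eq:ident} below is known \cite{glx,verdu}.

\begin{lemma}[Gaussian identities]\label{lem:gauss}
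For nonzero $\nu$ of polynomial growth,
\begin{equation}\label{eq:ident}
-t\nabla\D_t=b_t,\qquad -t\nabla^2\D_t=M_t-I,\qquad -2t^2\partial_t\D_t=R_t.
\end{equation}
If $\nu$ is $C$-doubling and $x\in\supp\nu$, then, with $C'=C'(C,d)$,
\begin{equation}\label{eq:bounds}
|\D_t(x)+\log\nu(B_{\sqrt t}(x))|\le C',\qquad
|\nabla^j\D_t|\le C't^{-j/2}\ \text{ on }B_{\sqrt t}(x),\quad j=1,2,3.
\end{equation}
If $\nu_j\to\nu\neq0$ with uniformly polynomial growth, then $\D_t$, $b_t$ and $M_t$ converge locally uniformly in $x$.
\end{lemma}

\begin{proof}
Let $u_t=\log H_t\nu$. Then $\D_t=-\frac d2\log(2\pi et)-H_tu_t$ and $\hat\xi_t(w)=w+t\nabla u_t(w)$. For the bounds, \eqref{eq:scale} lets us take $t=1$, $x=0$ and $\nu(B_1)=1$. Polynomial growth gives
\[
\int e^{|\xi|^2/4}e^{\ip w\xi-|\xi|^2/2}\,\dd\nu\le Ce^{2|w|^2},\qquad
\int e^{\ip w\xi-|\xi|^2/2}\,\dd\nu\ge e^{-|w|-1/2}.
\]
So $|u_1(w)|\le C(1+|w|^2)$, and by Jensen's inequality the $p$th posterior moment is at most $C_p(1+|w|)^p$. The derivatives of $\hat\xi_1$ are posterior cumulants, so all derivatives of $u_1$ have polynomial bounds depending only on the growth constants. This gives \eqref{eq:bounds}, the convergence statement by dominated convergence, and the first two identities.

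Finally, $\partial_tu_t=\frac12(\Delta u_t+|\nabla u_t|^2)$, so $\partial_tH_tu_t=H_t(\Delta u_t+\frac12|\nabla u_t|^2)$. Gaussian integration by parts gives $R_t=td+t^2H_t(2\Delta u_t+|\nabla u_t|^2)$, and the third identity follows.
\end{proof}

It follows that a $k$-equaliser has $\nu(B_r(x))\asymp r^k$ uniformly over its support. It also follows that nonzero limits of $c_j\nu_{x_j,r_j}$, with $x_j\in\supp\nu$, inherit the property of being an equaliser or a $k$-equaliser. If $\nu$ is an equaliser and $0\in\supp\nu$, Taylor expansion of $\D_t(x)-\D_t(0)=0$ gives
\begin{equation}\label{eq:quad}
\big|2\ip{b_t(0)}x+\ip{M_t(0)x}x-|x|^2\big|\le C|x|^3/\sqrt t,
\qquad x\in\supp\nu\cap B_{\sqrt t},
\end{equation}
and $\|M_t(0)\|\le C$, with $C$ independent of $t$.

\begin{lemma}[Liouville theorem]\label{lem:liouville}
Let $\gamma$ be a measurable vector-valued function on $\R^k$ with $|\gamma|\le\rho$. Let $(F_t)_{t>0}$ satisfy $F_{t+\tau}=H_\tau F_t$ and $|F_t|\le C/t$. Suppose that, for each $t>0$,
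\begin{equation}\label{eq:lin}
2tF_{2t}=\rho^2-2\ip\gamma{H_{2t}\gamma}+H_t|H_t\gamma|^2\quad\text{almost everywhere}.
\end{equation}
Then $\gamma$ is constant almost everywhere.
\end{lemma}

\begin{proof}
Put $v=H_1\gamma$. All derivatives of $v$ are bounded. For $0<\varepsilon<1$, let
\[
w(x)=\varepsilon^k\exp\big(-\sqrt{1+\varepsilon^2|x|^2}\big),\qquad A_N^2=\int w\,|\nabla^Nv|^2,
\]
where $\nabla^N$ is the full tensor of $N$th derivatives. The integral of $w$ does not depend on $\varepsilon$. Also $|\nabla^iw|\le C_i\varepsilon^iw$ and $w(x+z)\le e^{\varepsilon|z|}w(x)$. Hence $H_1w=(1+O(\varepsilon))w$ and $w\le CH_{\varepsilon^{-2}}w$. We show that $A_N=O(\varepsilon^N)$ for every $N$, as $\varepsilon\downarrow0$.

\emph{First derivatives.} We have $\rho^2-2\ip\gamma v\ge-|v|^2$, and Bessel's inequality gives $H_t|f|^2-|H_tf|^2\ge t|\nabla H_tf|^2$. So \eqref{eq:lin} at $t=1/2$ yields $F_1\ge\frac12|\nabla v|^2$. Therefore
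\[
A_1^2\le C\int(H_{\varepsilon^{-2}}w)F_1=C\int wF_{1+\varepsilon^{-2}}\le C\varepsilon^2.
\]

\emph{An identity for higher derivatives.} Let $\mathcal L=\partial_t-\Delta$ and $N\ge2$. Since $\partial_tH_t=\frac12\Delta H_t$,
\[
\mathcal L^2(tF_{2t})=0,\qquad \mathcal L\big(H_t|\nabla^jH_t\gamma|^2\big)=-H_t|\nabla^{j+1}H_t\gamma|^2.
\]
Applying $\mathcal L^N$ to \eqref{eq:lin} thus gives $2\mathcal L^N\ip\gamma{H_{2t}\gamma}=(-1)^NH_t|\nabla^NH_t\gamma|^2$, as tempered distributions in $x$. Expand $\mathcal L^N$ binomially, test against $w$, and set $t=1$. For a rapidly decreasing $\chi$,
\[
\int\chi\,\ip\gamma{\Delta^pH_2\gamma}=(-1)^p\int\ip{\nabla^pH_1(\chi\gamma)}{\nabla^pv}.
\]
We obtain
\begin{equation}\label{eq:energy}
2\sum_{j=0}^N\binom Nj\int\ip{\nabla^{N-j}H_1(\gamma\,\Delta^jw)}{\nabla^{N-j}v}=\int(H_1w)\,|\nabla^Nv|^2.
\end{equation}
In the convolution $\nabla^{N-j}\phi_1*(\gamma\,\Delta^jw)$ at $x$, expand $\Delta^jw(x-z)$ about $x$ to order $N-1$. The function $z^\alpha\partial^\beta\phi_1(z)$ is a linear combination of derivatives of $\phi_1$ whose orders are within $|\alpha|$ of $|\beta|$. Hence
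\begin{equation}\label{eq:comm}
\big|\nabla^{N-j}H_1(\gamma\,\Delta^jw)-(\Delta^jw)\nabla^{N-j}v\big|
\le C\varepsilon^{2j}w\Big(\varepsilon^N+\sum_{i=1}^{N-1}\varepsilon^i\sum_{\substack{a\ge0\\|a-(N-j)|\le i}}|\nabla^av|\Big).
\end{equation}

\emph{Bootstrap.} We prove by induction on the integer $\sigma\ge0$ that $A_N=O(\varepsilon^{\min(N,\sigma)})$ for all $N\ge0$. This is clear for $\sigma=0$, and for $N\le1$ it is already known for all $\sigma$. Assume it for $\sigma$, fix $N\ge2$, and put $\zeta=\varepsilon^{\min(N,\sigma+1)}$. The induction hypothesis gives
\[
\varepsilon^iA_a=O(\zeta)\qquad\text{whenever }i\ge1\text{ and }i+a\ge N.
\]
By \eqref{eq:comm} and Cauchy--Schwarz, the integral with $j=0$ in \eqref{eq:energy} is $A_N^2+O(\zeta A_N)$. For $j\ge1$, share the factor $\varepsilon^{2j}$ equally between the two sides of the inner product. The integral is then $O(\zeta\cdot\varepsilon^jA_{N-j})=O(\zeta^2)$. So \eqref{eq:energy} becomes
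\[
2A_N^2=(1+O(\varepsilon))A_N^2+O(\zeta A_N+\zeta^2).
\]
This gives $A_N=O(\zeta)$ and completes the induction.

Now take $2N>k$. Then $\varepsilon^{-k}A_N^2\to0$, and Fatou's lemma gives $\nabla^Nv=0$. Thus $v$ is a bounded polynomial, hence constant. Since $H_1$ is injective on tempered distributions, $\gamma$ is constant.
\end{proof}

The next two lemmas use Assumptions~\ref{as:reg} and~\ref{as:kl} at a fixed $\theta\in K$. After an affine change of parameter, $\theta=0$ and $I_\theta=I$. This change preserves doubling, flatness, the Mass Indices and property (a) of Lemma~\ref{lem:preiss}. Put
\[
L_n(h)=\prod_{i\le n}\frac{p_{h/\sqrt n}}{p_0}(X_i),\qquad
\widetilde L_n(h)=e^{\ip{\Delta_n}h-|h|^2/2},\qquad
S(r)=\int e^{-|\vartheta|^2/r^2}\mu(\dd\vartheta).
\]
Local asymptotic normality says that $\Delta_n\Rightarrow Z$ and that $\log L_n(h_n)-\log\widetilde L_n(h_n)\to0$ in probability for bounded $h_n$. The $L_n(h_n)$ are uniformly integrable, because their means are at most one and their limit laws have mean one. So $\E[\,|L_n(h)-\widetilde L_n(h)|;\,|\Delta_n|\le A]\to0$ locally uniformly in $h$, for every $A$. By Fubini's theorem,
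\begin{equation}\label{eq:lan}
\int_B|L_n-\widetilde L_n|\,\dd\mu_n\to0\ \text{ in probability, if $B$ is bounded and }\sup_n\mu_n(B)<\infty.
\end{equation}
Under Assumption~\ref{as:reg} alone, local asymptotic normality holds uniformly over compact sets of base points \cite[Proposition~2.1.2]{bkrw}. So \eqref{eq:lan} also holds, with the corresponding score and information, along base points converging in $\Theta$.

\begin{lemma}[Likelihood bounds]\label{lem:lik}
There are $c,c_1,C,C_1>0$ such that, for every $n$ and every finite measure $\eta$ on $\sqrt nK$,
\begin{equation}\label{eq:tail}
\E\Big(\int e^{c|h|^2}L_n\,\dd\eta\Big)^{1/2}\le C\Big(\int e^{-c|h|^2}\dd\eta\Big)^{1/2},
\end{equation}
and
\begin{equation}\label{eq:sandwich}
-\log S(C_1/\sqrt n)-C\le D_n\le-\log S(c_1/\sqrt n).
\end{equation}
If $D_{2n}-D_n$ is bounded, then $\mu$ is doubling at $0$ and $D_n=-\log m(n^{-1/2})+O(1)$.
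\end{lemma}

\begin{proof}
Let $\mathsf h(P,P')=\|\sqrt p-\sqrt{p'}\|_2$. By Assumption~\ref{as:reg} and compactness, $\mathsf h(P_\vartheta,P_{\vartheta'})\asymp|\vartheta-\vartheta'|$ on $K$. Partition $\R^d$ into unit cubes $Q$, and choose $h_Q\in Q\cap\sqrt nK$ when this set is nonempty. Since $\mathsf h^2$ is convex, every mixture of the $P_{h/\sqrt n}$ with $h\in Q\cap\sqrt nK$ has distance at least $(c_0|h_Q|-C)_+/\sqrt n$ from $P_0$. As in \cite{walker}, write $\int_QL_n\,\dd\eta/\eta(Q)$ as a product of $n$ successive predictive density ratios. Each numerator is such a mixture, and the conditional mean of the square root of each ratio is $1-\mathsf h^2/2$. Thus, for a small $c>0$,
\[
\E\Big(\int_QL_n\,\dd\eta\Big)^{1/2}\le Ce^{-4c|h_Q|^2}\eta(Q)^{1/2}.
\]
On $Q$ we have $|h|^2\le2|h_Q|^2+2d$. So the left side of \eqref{eq:tail} is at most
\[
C\sum_Qe^{-2c|h_Q|^2}\Big(\int_Qe^{-c|h|^2}\dd\eta\Big)^{1/2},
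\]
and Cauchy--Schwarz gives \eqref{eq:tail}.

We have $-D_n=\E\log\int L_n\,\dd\mu_{0,n^{-1/2}}$. Jensen's inequality and \eqref{eq:tail} give the lower bound in \eqref{eq:sandwich}. By convexity of $f\mapsto\log\int e^f\dd\mu$, we also have $-D_n\ge\log\int e^{-n\KL(P_0\|P_\vartheta)}\mu(\dd\vartheta)$. Assumption~\ref{as:kl} gives $\KL(P_0\|P_\vartheta)\le C|\vartheta|^2$ on $K$, and the upper bound follows.

Suppose that $D_{2n}-D_n$ is bounded. Fix $p$ with $C_12^{-p/2}\le c_1/4$. Then $D_{2^pn}-D_n$ is bounded, so \eqref{eq:sandwich} gives $S(c_1/\sqrt n)\le C_2S(c_1/(4\sqrt n))$. By monotonicity, $S(2r)\le C_2S(r)$ for small $r$. For a large fixed $A$,
\[
S(r)\le m(Ar)+e^{-3A^2/4}S(2r)\le m(Ar)+\tfrac12S(r).
\]
Together with $m(r)\le eS(r)$ and the doubling of $S$, this gives $m\asymp S$. Both remaining claims follow.
\end{proof}

\begin{lemma}[Passage to the Gaussian experiment]\label{lem:limit}
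Let $\mu$ be doubling at $0$, and suppose that $\mu_n:=c_n\mu_{0,n^{-1/2}}\to\nu\ne0$ along a subsequence. Along it,
\[
\BL(\Pi_n,\nu^{1,\Delta_n})\to0\ \text{ in probability},\qquad
D_n-\log c_n\to\D_1^\nu(0),\qquad
2nG_n\to R_1^\nu(0).
\]
\end{lemma}

\begin{proof}
\emph{Posterior.} The $\mu_n$ have uniformly polynomial growth and $\mu_n(B_1)\asymp1$. Put $W_n=\int L_n\,\dd\mu_n$ and $W_n'=\int e^{c|h|^2}L_n\,\dd\mu_n$. By \eqref{eq:tail}, $\E\sqrt{W_n'}\le C$. With \eqref{eq:lan}, this gives $\int(1+|h|)|L_n-\widetilde L_n|\,\dd\mu_n\to0$ in probability. For continuous $f$ of polynomial growth, $\int f(h)e^{\ip wh-|h|^2/2}\dd\mu_n$ converges to the corresponding $\nu$-integral, locally uniformly in $w$. This proves the first claim. It also shows that $W_n\Rightarrow\int e^{\ip Zh-|h|^2/2}\dd\nu$, and that the mean $\bar h_n$ of $\Pi_n$ satisfies $\bar h_n\Rightarrow\hat\xi_1(Z)$.

\emph{Redundancy.} Since $D_n-\log c_n=-\E\log W_n$, we need uniform integrability of $\log W_n$. The positive part is controlled by $\E\sqrt{W_n'}\le C$. For the negative part, Jensen's inequality gives
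\[
\log^-W_n\le C+\frac1{\mu_n(B_1)}\int_{B_1}\log^-L_n\,\dd\mu_n.
\]
If $h_n\to h$, then $\log L_n(h_n)\Rightarrow N(-|h|^2/2,|h|^2)$, and the means converge by Assumption~\ref{as:kl}. The positive parts are uniformly integrable because $\E L_n\le1$, so the negative parts are too. Hence
\[
\lim_{T\to\infty}\limsup_n\sup_{|h|\le1}\E(\log^-L_n(h)-T)_+=0.
\]
Convexity of $x\mapsto(x-T)_+$ transfers this to $\log^-W_n$.

\emph{Generalisation error.} By convexity and Jensen's inequality,
\[
n\KL(P_0\|\widehat P_n)\le C\int|h|^2\dd\Pi_n\le C\log(W_n'/W_n),
\]
which is uniformly integrable. It remains to show that $2n\KL(P_0\|\widehat P_n)-|\bar h_n|^2\to0$ in probability. As $\int e^{c|h|^2}\dd\Pi_n=W_n'/W_n$ is bounded in probability, the following deterministic claim suffices. If $\Lambda_n\Rightarrow\Lambda$ are probability measures, with $\Lambda_n$ on $\sqrt nK$ and $\sup_n\int e^{c|h|^2}\dd\Lambda_n<\infty$, then
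\[
2n\KL\Big(P_0\,\Big\|\int P_{h/\sqrt n}\,\Lambda_n(\dd h)\Big)\to|\bar h|^2,\qquad \bar h=\int h\,\dd\Lambda.
\]
Let $\Psi(x)=x-1-\log x$, so that $\KL(P_0\|P)=\E_0\Psi(p/p_0)+P(p_0=0)$. Write $\varrho_{n,h}=p_{h/\sqrt n}/p_0$. Differentiability in quadratic mean gives $\sqrt n(\varrho_{n,h}-1)\to\ip h{\dot\ell_0}$ in $L^1(P_0)$ and $nP_{h/\sqrt n}(p_0=0)\to0$. Assumption~\ref{as:kl} and Scheff\'e's lemma then give $n\Psi(\varrho_{n,h})\to\frac12\ip h{\dot\ell_0}^2$ in $L^1(P_0)$. These three limits are locally uniform in $h$, and the three quantities have norms at most $C(1+|h|^2)$ on $\sqrt nK$. We may therefore integrate them against $\Lambda_n$.

In particular, $\varrho_n=\int\varrho_{n,h}\,\dd\Lambda_n$ satisfies $n\Psi(\varrho_n)\to\frac12\ip{\bar h}{\dot\ell_0}^2$ in probability. By convexity, $0\le n\Psi(\varrho_n)\le\int n\Psi(\varrho_{n,h})\,\dd\Lambda_n$, and the right side converges in $L^1(P_0)$. So $n\E_0\Psi(\varrho_n)\to\frac12|\bar h|^2$, which proves the claim.
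\end{proof}

\subsection*{Proof of Theorem~\ref{thm:blowup}}
\begin{proof}
Let $\nu$ be an equaliser supported in a subspace $V$, and work inside $V$. We claim that either $\nu$ is a multiple of $\lambda_V$, or some iterated tangent of $\nu$ is supported in a proper subspace of $V$.

If $\supp\nu=V$, then $H_1\log H_1\nu$ is constant. Injectivity of $H_1$ on tempered distributions, used twice, shows that $\nu$ is a multiple of $\lambda_V$.

Otherwise, some open ball of $V$ misses $\supp\nu$ and has a support point on its boundary. A tangent measure $\nu'$ at that point is supported in a half-space $\{x\in V:\ip ex\ge0\}$. If it is supported in the boundary hyperplane, the claim holds. If not, every posterior mean under $\nu'$ has positive inner product with $e$. So the bias $b=b_1(0)$ of $\nu'$ is a nonzero vector of $V$. By \eqref{eq:quad}, $|\ip bx|\le C|x|^2$ on $\supp\nu'\cap B_1$. Every tangent measure of $\nu'$ at $0$ is therefore supported in $V\cap b^\perp$. This proves the claim.

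Part (i) follows by induction on $\dim V$. In part (ii), the second alternative would lead to a flat $k$-equaliser of dimension less than $k$, contrary to \eqref{eq:scale}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:isolation}}
\begin{proof}
Write $\Sigma=\supp\nu$, and let $b_t,M_t$ be the values at $0$ for the prior $\nu$.

\emph{Step 1: the blow-down is flat.}
The vector $b_t$ lies in the span of $\Sigma$. Applying \eqref{eq:quad} to a basis of this span chosen from $\Sigma$ shows that $b_t$ is bounded as $t\to\infty$. By scaling and Lemma~\ref{lem:gauss}, the bias of $\nu_\infty$ at $t=1$, $x=0$ is $\lim_jb_{r_j^2}/r_j=0$, and the corresponding matrix is $M=\lim_jM_{r_j^2}$. By \eqref{eq:quad} for $\nu_\infty$, every tangent measure of $\nu_\infty$ at $0$ is supported in the cone
\[
\mathcal C=\{x:\ip{Mx}x=|x|^2\}.
\]
Let $\hat\xi$ be the posterior mean under $\nu_\infty$ at $t=1$. Integration by parts gives $\E[\hat\xi(Z)Z^\top]=M$, and $\E|\hat\xi(Z)|^2=k$ by \eqref{eq:ident}. The Cram\'er--Rao inequality therefore reads
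\begin{equation}\label{eq:cr}
0\le\E|\hat\xi(Z)-MZ|^2=k-\tr M^2.
\end{equation}

Let $\alpha_1\ge\dots\ge\alpha_d\ge0$ be the eigenvalues of $M$, with orthonormal eigenvectors $e_i$. Suppose that $\alpha_k=1-\tau$ with $\tau>0$. By \eqref{eq:cr} and Cauchy--Schwarz, $\alpha_1+\dots+\alpha_k\le k$, so $\alpha_i-1\le(k-1)\tau$ for $i<k$. The subspace given by near flatness meets the span of $e_k,\dots,e_d$ in a unit vector. Some $x\in\mathcal C$ lies within $\eta=1/(2\sqrt k)$ of this vector. Then
\[
0=\sum_i(\alpha_i-1)\ip x{e_i}^2\le(k-1)\tau\eta^2-\tau(1-\eta)^2<0,
\]
a contradiction. So $\alpha_k\ge1$. Now \eqref{eq:cr} forces $M$ to be the orthogonal projection onto a $k$-dimensional subspace $V$, and $\hat\xi(w)=Mw$. By uniqueness of Laplace transforms, $\nu_\infty$ is a multiple of $\lambda_V$.

\emph{Step 2: the support lies on a cylinder.}
Write points as $(x,y)\in V\times V^\perp$. Along a subsequence, $b_{r_j^2}\to(b',b'')$. Letting $t=r_j^2\to\infty$ in \eqref{eq:quad} gives
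\[
|y-b''|^2=|b''|^2+2\ip{b'}x,\qquad(x,y)\in\Sigma.
\]
So $\ip{b'}x$ is bounded below on $\Sigma$, and hence non-negative on $\supp\nu_\infty=V$. Thus $b'=0$. Translate $\nu$ by $-b''$ and multiply it by a constant, so that
\[
\Sigma\subseteq V\times\{|y|=\rho\},\qquad \D_t^\nu=-\tfrac k2\log(2\pi et)\ \text{ on }\Sigma,
\]
where $\rho=|b''|$. By Theorem~\ref{thm:blowup}(ii), it now suffices to show that $y$ is constant on $\Sigma$.

\emph{Step 3: the projected mass is asymptotically uniform.}
From here on, $\phi_t$ and $H_t$ act on $V$. Put
\[
q_t(x)=\int\phi_t(x-x')\,\nu(\dd x',\dd y'),\qquad
g_t(x)=\int y'\phi_t(x-x')\,\nu(\dd x',\dd y'),\qquad
\kappa_t=\sup_V|q_t-1|.
\]
Both $q_t$ and $g_t$ evolve by the heat semigroup, and $|g_t|\le\rho q_t$.

Let $z_j\in\Sigma$ and $\ell_j\to\infty$. Every limit point of $\ell_j^{-k}\nu_{z_j,\ell_j}$ is a $k$-equaliser supported in $V$, with the same normalisation as $\nu$. By Theorem~\ref{thm:blowup}(ii) and \eqref{eq:scale},
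\begin{equation}\label{eq:down}
\ell_j^{-k}\nu_{z_j,\ell_j}\to\lambda_V.
\end{equation}
The projection $\Sigma'$ of $\Sigma$ to $V$ is closed, and the distance to $\Sigma'$ is bounded on $V$. Indeed, suppose some points had distances $\ell_j\to\infty$, and take $z_j$ above their nearest points in $\Sigma'$. The limit in \eqref{eq:down} would then vanish on a unit ball of $V$, which is false. Now for arbitrary $x_j\in V$ and $t_j\to\infty$, apply \eqref{eq:down} with $\ell_j=\sqrt{t_j}$ and $z_j$ at bounded distance from $x_j$. It gives $q_{t_j}(x_j)\to1$. Hence $\kappa_t\to0$.

\emph{Step 4: expansion of the equaliser identity.}
For any probability measure $\Lambda$ on $\{v\in V^\perp:|v|\le2\rho\}$, and $Z''$ standard Gaussian on $V^\perp$,
\begin{equation}\label{eq:lowsnr}
\E\log\int e^{\sigma\ip{Z''}v-\sigma^2|v|^2/2}\,\Lambda(\dd v)=-\frac{\sigma^2}2\Big|\int v\,\dd\Lambda\Big|^2+O(\sigma^3),\qquad0\le\sigma\le1,
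\end{equation}
uniformly in $\Lambda$. This is Taylor's formula, since the third $\sigma$-derivative of the logarithm is bounded by $C(1+|Z''|)^3$.

Fix $(x,y)\in\Sigma$, write $Z=(Z',Z'')$, and put $X=x+\sqrt tZ'$. The integral defining $\D_t^\nu(x,y)$ equals $(2\pi t)^{k/2}e^{|Z'|^2/2}q_t(X)$ times the integral in \eqref{eq:lowsnr}. Here $\sigma=t^{-1/2}$, and $\Lambda$ is the law of $y'-y$ under $\phi_t(X-x')\nu(\dd x',\dd y')/q_t(X)$. The normalisation in Step~2 therefore gives
\begin{equation}\label{eq:expand}
H_t\log q_t(x)=\frac1{2t}H_t\Big|\frac{g_t}{q_t}-y\Big|^2(x)+O(t^{-3/2}),
\end{equation}
uniformly over $(x,y)\in\Sigma$ and $t\ge1$.

In particular, $|H_t\log q_t|\le C/t$ on $\Sigma'$. For large $t$, the gradient of $H_t\log q_t$ is at most $C\kappa_t/\sqrt t$, and $q_{2t}-1=H_t\log q_t+O(\kappa_t^2)$. Since the distance to $\Sigma'$ is bounded,
\[
\kappa_{2t}\le C/t+C(t^{-1/2}+\kappa_t)\kappa_t\le C/t+\kappa_t/4
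\]
for large $t$. Iteration gives $\kappa_t=O(1/t)$. Substituting this into \eqref{eq:expand}, we get, uniformly on $\Sigma$,
\begin{equation}\label{eq:expand2}
2t\big(q_{2t}(x)-1\big)=\rho^2-2\ip y{g_{2t}(x)}+H_t|g_t|^2(x)+O(t^{-1/2}).
\end{equation}

\emph{Step 5: the limiting equation.}
Push $\ell^{-k}\nu$ and the vector measure $\ell^{-k}y\,\nu$ forward by $(x,y)\mapsto x/\ell$, and let $\ell\to\infty$. The first image tends to $\lambda_V$ by \eqref{eq:down}. Along a sequence, the second then tends to $\gamma\lambda_V$ for some function $\gamma$ with $|\gamma|\le\rho$. For each $t>0$ it follows that $g_{\ell^2t}(\ell x)\to H_t\gamma(x)$, boundedly and locally uniformly.

The functions $\ell^2(q_{\ell^2t}(\ell x)-1)$ evolve by the heat semigroup, and are bounded by $C/t$ once $\ell^2t$ is large. Along a further subsequence they converge locally uniformly to functions $F_t$ with $|F_t|\le C/t$ and $F_{t+\tau}=H_\tau F_t$.

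Take \eqref{eq:expand2} at time $\ell^2t$ and integrate it against $\psi(x/\ell)\,\ell^{-k}\nu(\dd x,\dd y)$, for $\psi\in C_c(V)$. The identity is affine in $y$, so its limit is \eqref{eq:lin} tested against $\psi$. By Lemma~\ref{lem:liouville}, $\gamma$ is constant. Then \eqref{eq:lin} gives $F_{2t}=(\rho^2-|\gamma|^2)/2t$, and the semigroup property forces $F=0$. Finally, fix $(x,y)\in\Sigma$ and let $t=\ell^2\to\infty$ in \eqref{eq:expand2}. The result is $0=|y-\gamma|^2$. So $y$ is constant on $\Sigma$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:cal}}
\begin{proof}
With $\ell=\log(1/r)$, we have $e^{-1}m(r)\le S(r)\le m(r\ell)+e^{-\ell^2}$. So $\log S(r)/\log r$ and $\log m(r)/\log r$ have the same lower and upper limits. If $m(r)=r^a\ell^{b+o(1)}$, the bound
\[
S(r)\le\sum_{0\le j\le\ell}e^{-j^2}m((j+1)r)+e^{-\ell^2}
\]
gives $S(r)=r^a\ell^{b+o(1)}$. Both claims now follow from \eqref{eq:sandwich}.
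\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We compare each condition with the following one, which is invariant under affine changes of parameter:
\begin{center}
(F)\quad $\mu$ is doubling at $\theta$, and every measure in $\Tan(\mu,\theta)$ is flat.
\end{center}
Let $\varphi(x)=(1-|x|)_+$. Under (F), the ratio $\int\varphi\,\dd\mu_{\theta,2r}/\int\varphi\,\dd\mu_{\theta,r}$ is bounded and continuous in $r$, and its limit points at $0$ lie in $\{1,2,4,\dots,2^d\}$. It therefore converges, so all tangent measures have the same dimension $k$. Hence $m(cr)/m(r)\to c^k$, which gives (v) and $\MI_{\rm pow}=d/k$. Conversely, (v) implies (F) by Lemma~\ref{lem:preiss}(b). For the rest of the proof take $\theta=0$ and $I_\theta=I$.

For an integer $k$ and a measure $\nu$ with $\nu(B_1)>0$, let $f_k(\nu)$ be the distance from $\nu/\int\varphi\,\dd\nu$ to the compact set $\{\lambda_V/\int\varphi\,\dd\lambda_V:\dim V=k\}$, in a fixed metric for the vague topology. The function $f_k$ is continuous and vanishes exactly on $k$-flat measures.

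\medskip
\emph{(F) implies (i) and (iv).}
Let $V_n$ attain the distance $f_k(\mu_{0,n^{-1/2}})$, and let $J_n$ be the projection onto $V_n$. Every subsequence has a further subsequence along which $c_n\mu_{0,n^{-1/2}}\to\lambda_V$, for some $c_n$ and some $k$-dimensional $V$. Along it, $J_n$ tends to the projection $J$ onto $V$. We have $\lambda_V^{1,w}=N(Jw,J)$ and $R_1^{\lambda_V}(0)=k$. Lemma~\ref{lem:limit} gives (iv) and $nG_n\to k/2$.

Clearly (iv) implies (iii). If $nG_n\to s/2$, then $D_{2n}-D_n=\sum_{n\le j<2n}G_j\to\frac s2\log2$, so (i) implies (ii).

\medskip
\emph{(iii) implies (F).}
There is $A$ such that, for all large $n$, $\Pi_n(B_A)\ge1/2$ with probability at least $1/2$. Suppose that $m(4A/\sqrt n)/m(A/\sqrt n)\to\infty$ along a subsequence, and put $\mu_n=\mu_{0,n^{-1/2}}/m(4A/\sqrt n)$. Then $\int_{B_A}L_n\,\dd\mu_n\to0$ in mean, while \eqref{eq:lan} gives
\[
\int_{B_{4A}}L_n\,\dd\mu_n\ge e^{-4A|\Delta_n|-8A^2}-o_P(1).
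\]
So $\Pi_n(B_A)\to0$ in probability, a contradiction. Thus $\mu$ is doubling at $0$.

Every tangent measure $\nu$ arises along radii of the form $n^{-1/2}$. The Gaussian laws, including the degenerate ones, form a weakly closed set. By (iii) and Lemma~\ref{lem:limit}, $\nu^{1,Z}$ is almost surely Gaussian. Since $0\in\supp\nu$, this means that $\nu=e^Q\lambda_V$ for a linear subspace $V$ and a polynomial $Q$ on $V$ of degree at most two. As $\theta$ is typical, $\nu$ is $C$-doubling, so $|\log\nu(B_1(x))|=O(\log|x|)$ as $x\to\infty$ in $V$. A non-constant $Q$ would make this quantity grow at least linearly along some ray. Hence $\nu$ is flat.

\medskip
\emph{(ii) implies (F).}
Write the limit as $\frac s2\log2$. By Lemma~\ref{lem:lik}, $\mu$ is doubling at $0$, so its tangent measures are $C$-doubling. Let $\nu=\lim c_j\mu_{0,r_j}$ be one of them, and let $t>0$. Apply Lemma~\ref{lem:limit} along $n_j=\lceil1/(tr_j^2)\rceil$ and along $2n_j$, with the same constants $c_j$. By \eqref{eq:scale},
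\begin{equation}\label{eq:period}
\D_{t/2}^\nu(x)-\D_t^\nu(x)=\tfrac s2\log2
\end{equation}
for $x=0$. By Lemma~\ref{lem:preiss}(a), the same holds for all $x\in\supp\nu$. For such $x$, the difference $\D_t^\nu(x)-\D_t^\nu(0)$ is unchanged when $t$ is doubled. It tends to zero as $t\to\infty$, by \eqref{eq:bounds}. So it vanishes, and $\nu$ is an equaliser.

Put $\omega_\nu(t)=\D_t^\nu(0)+\frac s2\log t$. This function is continuous, and $\omega_\nu(2t)=\omega_\nu(t)$ by \eqref{eq:period}. Let $\nu'=\lim c_j\nu_{x,r_j}$ be tangent to $\nu$ at a support point, and pass to a subsequence along which $\log_2r_j^2$ converges modulo one. By \eqref{eq:scale}, $\omega_{\nu'}(t)=\omega_\nu(at)+a'$ for constants $a>0$ and $a'$. The same is therefore true of the flat iterated tangent given by Theorem~\ref{thm:blowup}(i). If that measure has dimension $k$, its function $\omega$ is $\frac{s-k}2\log t$ plus a constant. Periodicity forces $s=k$, and then $\omega_\nu$ is constant. Thus \emph{$s$ is an integer $k$, every tangent measure of $\mu$ at $0$ is a $k$-equaliser, and at least one is $k$-flat}. The last assertion uses Lemma~\ref{lem:preiss}(a) again.

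If $k=0$, then $R_1^\nu(x)=0$ for each $x\in\supp\nu$, so $\hat\xi_1\equiv x$. The support is then a single point, and (F) holds.

Let $k\ge1$ and $f(r)=f_k(\mu_{0,r})$. This function is continuous, and $f(r_j')\to0$ for some $r_j'\downarrow0$. Suppose that $\limsup_{r\downarrow0}f(r)>0$. Choose $\varepsilon>0$ below this upper limit, and so small that every measure with $f_k\le\varepsilon$ is nearly $k$-flat. This is possible because the Grassmannian and the sphere are compact, and support points of a limit are limits of support points. For large $j$, let $r_j$ be the largest $r<r_j'$ with $f(r)=\varepsilon$. Then $f\le\varepsilon$ on $[r_j,r_j']$. Also $r_j'/r_j\to\infty$, because dilations of flat measures are flat. A tangent measure $\nu$ along a subsequence of $(r_j)$ thus satisfies
\[
f_k(\nu)=\varepsilon,\qquad f_k(\nu_{0,r})\le\varepsilon\quad\text{for all }r\ge1.
\]
Let $\nu_\infty$ be a limit point of $r^{-k}\nu_{0,r}$ as $r\to\infty$. All dilations of $\nu_\infty$, and hence its tangent measures at $0$, have $f_k\le\varepsilon$. By Theorem~\ref{thm:isolation}, $\nu$ is $k$-flat, which contradicts $f_k(\nu)=\varepsilon$. So $f(r)\to0$, and (F) holds.
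\end{proof}

\subsection*{Proof of Corollary~\ref{cor:cb}}
\begin{proof}
We use the following criterion \cite[Chapter~16]{mattila}, which is elementary for $k=0$ and $k=d$. If, at almost every point, $m(r)\asymp r^k$ and all tangent measures are $k$-flat, then $\mu$ is $k$-rectifiable. Conversely, if $\mu$ is $k$-rectifiable, then $r^{-k}\mu_{\theta,r}$ converges to a $k$-flat measure for almost every $\theta$.

If $D_n(\theta)-\frac s2\log n$ converges at a typical $\theta$, then (ii) holds with limit $\frac s2\log2$. So $s=k$ is an integer, and all tangent measures are $k$-flat. Lemma~\ref{lem:lik} gives $m(r)\asymp r^k$, and the criterion applies. For the converse, use Lemma~\ref{lem:limit} along all $n$, with $c_n=n^{k/2}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:gap}}
\begin{proof}
Call $(\beta,u)\in[0,d]\times[0,\infty)$ \emph{attainable} if some probability measure $\mu$ on $[0,1]^d$ has two properties. First, $\mu(B_r(x))\le6^dr^\beta$ for all $x$ and $r$. Second, for every $t>0$, every prior on $\supp\mu$ has quadratic Bayes risk at most $ut$ in the experiment $N(x,tI)$.

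The attainable pairs form a closed set. Indeed, the first property passes to weak limits. Every prior on the support of a weak limit is a weak limit of priors on the supports, and Bayes risk is weakly continuous for priors on the cube.

\emph{Step 1: reduction to the Gaussian experiment.}
Suppose that the set where the upper limit of the normalised risk is at most $u_0$ has packing dimension greater than $\beta\ge0$. We show that $(\beta,u)$ is attainable for every $u>u_0$.

By continuity of $I_\theta$, this set is a countable union of sets $E$ of the following kind. The closure $\overline E$ is compact in $\Theta$. There is a positive definite $A$ with $I_\theta\preceq A^2$ on $\overline E$. Finally, $n\E_\theta|A(\hat\theta_n-\theta)|^2\le u$ for all $\theta\in E$ and all $n$ beyond a fixed index. One such $E$ has upper box dimension greater than some $\beta'>\beta$. Change coordinates so that $A=I$.

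We use a pigeonhole argument of Furstenberg \cite{furst}. For each $p$ there are a dyadic cube $Q_p$ of side $r_p\le2^{-p}$ and a finitely supported probability measure on $E\cap Q_p$ which gives mass at most $2^{-\beta l}$ to each dyadic cube $l$ generations below $Q_p$, for $1\le l\le p$. To see this, choose a cube of side $2^{-p}$ in which, for arbitrarily large $N$, the set $E$ meets at least $2^{\beta'N}$ cubes $N$ generations lower. Put equal masses on one point of $E$ in each of these. If no conditional measure on a subcube had the required property, we could descend repeatedly by some $l\le p$ generations while keeping more than a fraction $2^{-\beta l}$ of the mass. We would reach a cube between $N$ and $N+p$ generations down with mass at least $2^{-\beta(N+p)}$. Its mass is at most $2^{-\beta'N}$, a contradiction for large $N$.

Write $Q_p=\theta_p+r_p[0,1)^d$, and rescale these measures to measures $\mu_p$ on the unit cube. Along a subsequence, $\theta_p\to\theta_*\in\overline E$ and $\mu_p\Rightarrow\mu$. The limit has the first property.

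Fix $t>0$ and a prior $\eta$ on $\supp\mu$. Choose priors $\eta_p\Rightarrow\eta$ on $\supp\mu_p$, and put $n_p=\lceil1/(tr_p^2)\rceil$. When the parameter is $\theta_p+r_px$ with $x\in\supp\mu_p$, the estimator $(\hat\theta_{n_p}-\theta_p)/r_p$ of $x$ has risk at most $ut$, for large $p$. Let $L^{(p)}(x)$ be the likelihood ratio of $\theta_p+r_px$ to $\theta_p$ at sample size $n_p$. Then
\[
\E_{\theta_p}\min_{a\in\R^d}\int|x-a|^2L^{(p)}(x)\,\eta_p(\dd x)\le ut.
\]
By \eqref{eq:lan} with moving base points, the minimum converges in law to its counterpart for the experiment $N(x,tI_{\theta_*}^{-1})$ and the prior $\eta$. By Fatou's lemma, the Bayes risk of $\eta$ in that experiment is at most $ut$. Since $I_{\theta_*}\preceq I$, that experiment is obtained from $N(x,tI)$ by adding independent noise. This proves the second property.

\emph{Step 2: if $(s,s)$ is attainable, then $s$ is an integer.}
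Let $\mu$ attain $(s,s)$, and put $e(t)=st-\int R_t^\mu\,\dd\mu\ge0$. We have $\ip Za-|a|^2/2\le|Z|^2-|a|^2/4$ and $\int e^{-|\xi-x|^2/4t}\mu(\dd\xi)\le Ct^{s/2}$. Hence $\D_t^\mu\ge\frac s2\log(1/t)-C$. Jensen's inequality gives $\D_1^\mu\le d/2$ on the cube. By \eqref{eq:ident},
\begin{equation}\label{eq:deficit}
\int_\tau^1\frac{e(t)}{t^2}\,\dd t=s\log\frac1\tau-2\int(\D_\tau^\mu-\D_1^\mu)\,\dd\mu\le C,\qquad0<\tau<1.
\end{equation}

Fix $t$. By the minimax theorem on the compact set $\supp\mu$, some estimator $T$ has risk $R_T(x)\le st$ throughout that set. Under the joint law with prior $\mu$,
\[
\E|T-\hat\xi_t|^2=\int(R_T-R_t^\mu)\,\dd\mu\le e(t).
\]
So $\int(\sqrt{R_T}-\sqrt{R_t^\mu})^2\dd\mu\le e(t)$, by the triangle inequality in $L^2$. Also
\[
\int\big(\sqrt{st}-\sqrt{R_T}\big)^2\dd\mu\le\int(st-R_T)\,\dd\mu\le e(t).
\]
Together these give $\int(\sqrt{R_t^\mu}-\sqrt{st})^2\dd\mu\le4e(t)$. By \eqref{eq:deficit} and Tonelli's theorem, for $\mu$-almost every $x$,
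\[
\int_0^1\Big(\sqrt{R_t^\mu(x)/t}-\sqrt s\Big)^2\frac{\dd t}t<\infty.
\]
For such $x$,
\[
\D_{\tau/2}^\mu(x)-\D_\tau^\mu(x)=\frac12\int_{\tau/2}^\tau\frac{R_t^\mu(x)}t\,\frac{\dd t}t\longrightarrow\frac s2\log2\qquad\text{as }\tau\downarrow0.
\]
In the model $N(\theta,I)$ with prior $\mu$, we have $D_n=\D_{1/n}^\mu$. Thus condition (ii) of Theorem~\ref{thm:main} holds almost everywhere, and $s$ is an integer.

\emph{Step 3: conclusion.}
If no $\delta$ had the stated property, Step~1 would make $(s-\delta,s+2\delta)$ attainable for all small $\delta>0$. Then $(s,s)$ would be attainable, contrary to Step~2.

For the last assertion, a set of positive $\mu$-measure on which $\log m(r)/\log r\to s$ has Hausdorff dimension at least $s$, by the mass distribution principle. It therefore cannot lie in a set of packing dimension at most $s-\delta$.
\end{proof}

\end{document}
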